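# One Shuffle Is Not Enough: The Complexity of SVRG without Replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** With independent sampling, the stochastic variance reduced gradient method (SVRG) minimizes an average of $n$ smooth convex functions with condition number $\kappa$ using $O((n+\kappa)\Lambda)$ gradients, where $\Lambda=\log(1/\varepsilon)$ and $\varepsilon$ is the relative accuracy. Shamir (2016) proved that one random shuffle of the data gives the same guarantee for least squares, once $n$ exceeds $\kappa$ by logarithmic factors, and left general losses open. We show that the extension is false. We construct smooth strongly convex problems of dimension $O(n\kappa)$ on which the method diverges for every permutation. At high accuracy, its optimally tuned worst-case complexity is $\Theta(\min\{n\kappa\Lambda,\kappa^2\Lambda^2\})$. In contrast, a new shuffle in each epoch gives $O((n+\kappa)\Lambda)$ for all $n$ and $\kappa$, improving the earlier $O(n\kappa\Lambda)$ bounds for shuffled variance reduction. With momentum, reshuffling gives $O((n+\sqrt{n\kappa})\Lambda)$.

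## 1 Introduction

Variance reduction is a standard tool for minimizing a finite sum $F=\frac1n\sum_{i=1}^n f_i$. If the components are convex and $L$-smooth and $F$ is $\mu$-strongly convex, gradient descent uses $O(n\kappa\Lambda)$ component gradients, where $\kappa=L/\mu$. SVRG (Johnson and Zhang, 2013) uses $O((n+\kappa)\Lambda)$. Its analysis assumes independent indices, whereas implementations often shuffle the data and read it sequentially.

Sequential reading makes the SVRG direction
$$\nabla f_i(w)-\nabla f_i(y)+\nabla F(y)$$
biased, where $y$ is the current snapshot. After $t$ components have been read, smoothness bounds the bias by $2L(t/n)\|w-y\|$. Convergence takes at least about $\kappa$ steps, so strong convexity absorbs this bound only if $n\gtrsim\kappa^2$.

For least squares, Shamir (2016) used matrix concentration to reduce the requirement to $n\ge\tilde\Omega(\kappa)$. He asked whether the theory without replacement can be made as general as the theory with replacement. Later bounds for general losses are no better than $O(n\kappa\Lambda)$, the cost of gradient descent. This leaves two questions.

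> *Does SVRG keep its $O((n+\kappa)\Lambda)$ complexity on general smooth convex losses when the data are shuffled once? Does it when they are reshuffled in every epoch?*

The answers are no and yes, respectively. Table 1 compares the bounds.

| Sampling | Reference | Situation | Gradient complexity |
|---|---|---|---|
| Single shuffle | Shamir (2016) | least squares, $n\ge\tilde\Omega(\kappa)$ | $O((n+\kappa)\Lambda)$ |
| | Malinovsky et al. (2023) | general, $n\gtrsim\kappa$ | $O(n\kappa\Lambda)$ |
| | **Theorem 8** | general, small $\varepsilon$ | $\Theta(\min\{n\kappa\Lambda,\kappa^2\Lambda^2\})$ |
| Reshuffling | Ying et al. (2020) | SAGA, AVRG | $O(n\kappa^2\Lambda)$ |
| | Malinovsky et al. (2023) | SVRG | $O(n\kappa^{3/2}\Lambda)$; $O(n\kappa\Lambda)$ if $n\gtrsim\kappa$ |
| | Huang et al. (2021) | damped Finito | $O(n\kappa\Lambda)$ |
| | **Theorem 3** | SVRG | $O((n+\kappa)\Lambda)$ |
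| | **Theorem 4** | SVRG with momentum | $O((n+\sqrt{n\kappa})\Lambda)$ |

*Table 1: Variance reduction without replacement. We use averaged snapshots, as Shamir does. Malinovsky et al. use the last iterate.*

### 1.1 Difference and Technical Challenges

It is easy to make SVRG diverge for a known order. One chooses a direction in which the components already read have large curvature and the next ones have little. The full gradient then causes an overshoot that the next components do not damp.

Our lower bound must fix the losses before the order is drawn. We therefore build losses that record part of the order in the iterate and then excite the matching direction. Three constraints make this difficult:

- The losses must remain smooth and strongly convex.
- The record must survive the averaging between epochs.
- The dimension must be polynomial, because Shamir's theorem allows logarithmic dependence on it.

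For the upper bounds, we measure the effect of each index separately. This effect is controlled by the size of that index's own gradient correction. The total bias is then of the same order as the usual variance term, and convexity absorbs both.

### 1.2 Contributions

- We answer Shamir's question for SVRG negatively (Theorem 6). With the standard tuning and $\kappa\log\kappa\ll n\ll\kappa^2$, the error can exceed its initial value before any component is sampled twice (Corollary 7).
- We determine the high-accuracy complexity of single-shuffle SVRG up to constants, optimized over the step size and epoch length (Theorem 8).
- We prove that reshuffling matches independent sampling, with and without acceleration (Theorems 3 and 4).

## 2 Related Work

### 2.1 Variance reduction without replacement

The closest work is Shamir (2016), whose algorithm we analyze. His result underlies distributed methods that run the inner loop on one machine's data. The guarantees of Wang, Wang and Srebro (2017) for such methods are likewise restricted to least squares. Other analyses of distributed SVRG allocate extra resampled data (Lee et al., 2017) or assume that local and global losses differ by a sufficiently smooth function (Cen et al., 2020). The general bounds in Table 1 due to earlier authors give at most the progress of one gradient step per pass.

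With independent sampling, Allen-Zhu (2017) attains $O((n+\sqrt{n\kappa})\Lambda)$. This is optimal for $\kappa\gtrsim n$ and small $\varepsilon$ (Woodworth and Srebro, 2016). Our accelerated method uses his coupling to the snapshot, in the simplified form of Zhou et al. (2018).

### 2.2 Stability and lower bound constructions

Hardt et al. (2016) derived stability of stochastic gradient descent (SGD) from nonexpansiveness of gradient steps. Lei and Ying (2020) and Fan and Lei (2024) track the sensitivity to individual examples. Lei et al. (2026) study the stability and generalization of SVRG.

Coupling two orders to control the bias of sampling without replacement is due to Nagaraj et al. (2019); see also Sherman et al. (2021). Liu (2026) analyzes reshuffled SGD with large step sizes. Lemma 2 combines the known coupling with the cancellation of variance terms used in accelerated SVRG.

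Exponentially many nearly orthogonal directions appear in the lower bound of Feldman (2016). Losses that encode examples in the iterate were used by Schliserman et al. (2025) and Vansover-Hager et al. (2025) to show overfitting for nonsmooth problems. We use these two ideas to make the training objective itself diverge on smooth strongly convex problems.

## 3 Preliminaries

Let $n\ge2$. Norms are Euclidean, logarithms are natural, and $\Lambda=\log(1/\varepsilon)\ge1$.

**Assumption 1 (Smoothness).** Each $f_i:\mathbb R^d\to\mathbb R$ is convex with $L$-Lipschitz gradient, and $F$ has a minimizer $w^*$.

**Assumption 2 (Strong convexity).** $F$ is $\mu$-strongly convex.

Write $\Delta(w)=F(w)-F(w^*)$. Under Assumption 2,
$$\|w-w^*\|^2\le 2\Delta(w)/\mu,\qquad \|\nabla F(w)\|^2\ge2\mu\Delta(w).$$

### 3.1 SVRG without replacement

**Algorithm 1.** The inputs are $y_0$, a step size $\eta$ and an epoch length $T\ge2$. For $s=0,1,\dots$:

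1. Compute $\nabla F(y_s)$ and set $w_{s,0}=y_s$.
2. For $j=0,\dots,T-1$, take the index $i=i_{s,j}$ and set
$$w_{s,j+1}=w_{s,j}-\eta\big(\nabla f_i(w_{s,j})-\nabla f_i(y_s)+\nabla F(y_s)\big).$$
3. Set $y_{s+1}=\frac1T\sum_{j=0}^{T-1}w_{s,j}$.

We count the cost of an epoch as $n+T$ and abbreviate
$$\alpha=\eta\mu T,\qquad \bar\alpha=\min\{\alpha,1\}.$$

**Definition (Sampling).** Under a *single shuffle*, one uniformly random bijection $\sigma:\{0,\dots,n-1\}\to[n]$ is drawn, and $i_{s,j}=\sigma((sT+j)\bmod n)$. Under *reshuffling*, each epoch begins a new independent uniform permutation, and draws another whenever the current one is exhausted.

Shamir's algorithm is the single-shuffle method stopped within its first pass.

### 3.2 Centered updates and their stability

For a snapshot $y$ and a nonempty set $I\subseteq[n]$, put $g=\nabla F(y)$ and
$$\phi_i(x)=f_i(y+x)-f_i(y)-\langle\nabla f_i(y),x\rangle,\qquad G_I(x)=\langle g,x\rangle+\frac1{|I|}\sum_{i\in I}\phi_i(x).$$
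Each $\phi_i$ is convex and $L$-smooth, with $0\le\phi_i(x)\le L\|x\|^2/2$. The function $G=G_{[n]}$ equals $F(y+x)-F(y)$. In the variable $x=w-y$, the inner loop is
$$x_{t+1}=x_t-\eta\big(\nabla\phi_{i_t}(x_t)+g\big).\tag{1}$$

**Lemma 1 (Stability under one exchange).** Let $\eta\le2/L$ and $k<t$. Let $x_t^{(k)}$ be the $t$-th iterate of (1) after exchanging $i_k$ and $i_t$. Then
$$\|x_t-x_t^{(k)}\|\le\eta\,\|\nabla\phi_{i_k}(x_k)-\nabla\phi_{i_t}(x_k)\|.$$

Indeed, the right side is the distance between the runs at time $k+1$. From then until time $t$ they apply the same nonexpansive maps (Lemma A.1).

## 4 Bounds under Reshuffling

Our bounds for random orders rest on the following inequality. The proofs for this section are in Appendix B.

**Lemma 2.** Suppose Assumption 1 holds and $\eta\le1/(32L)$. Fix $y$, $x_0$ and $I$, and run (1) along a concatenation of independent uniform orderings of $I$. For all $M\ge1$, $u\in\mathbb R^d$ and $\beta\in[0,1/2]$,
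$$\sum_{t=1}^M\mathbb E\,G_I(x_t)\le M\beta\,G_I(u)+\frac{\|x_0-\beta u\|^2-\mathbb E\|x_M-\beta u\|^2}{2\eta}.$$

### 4.1 Strongly Convex Case

**Theorem 3.** Suppose Assumptions 1 and 2 hold. Under reshuffling, Algorithm 1 with $\eta\le1/(32L)$ and any $T\ge2$ satisfies
$$\mathbb E\,\Delta(y_S)\le(1-\bar\alpha/16)^S\,\Delta(y_0).$$
For $\eta=1/(32L)$, both $T=n$ and $T=\lceil32\kappa\rceil$ give complexity $O((n+\kappa)\Lambda)$.

**Remark.** This improves $O(n\kappa\Lambda)$ by a factor of order $\min\{n,\kappa\}$. It needs no relation between $n$, $\kappa$ and $d$.

### 4.2 Convex Case and Acceleration

Set $z_0=y_0$, $\eta=1/(32L)$ and $\beta_s=2/(s+4)$. In epoch $s$, run one reshuffled pass of the inner loop with snapshot $y_s$, starting from $w_{s,0}=y_s+\beta_s(z_s-y_s)$. Then set
$$y_{s+1}=\frac1n\sum_{j=1}^nw_{s,j},\qquad z_{s+1}=y_s+\frac{w_{s,n}-y_s}{\beta_s}.$$

**Theorem 4.** Under Assumption 1, for $S\ge1$,
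$$\mathbb E\,\Delta(y_S)\le\frac{8\Delta(y_0)+64L\|y_0-w^*\|^2/n}{(S+3)^2}.$$
If Assumption 2 also holds, restarting every $\lceil4+16\sqrt{\kappa/n}\rceil$ epochs gives complexity $O((n+\sqrt{n\kappa})\Lambda)$.

## 5 Single Shuffle

The proofs for this section are in Appendices C–E.

### 5.1 Stable Case

**Theorem 5.** Suppose Assumptions 1 and 2 hold.

(a) If $\eta LT\le1/2$, then $\Delta(y_S)\le(1-\alpha/4)^S\Delta(y_0)$ for every index sequence.

(b) If $\eta\le1/(32L)$, $ST\le n$ and $8\eta LST^2\le n$, then a single shuffle gives
$$\mathbb E\,\Delta(y_S)\le(1-\bar\alpha/64)^S\Delta(y_0).$$

**Remark.** Part (a) is the familiar regime in which an epoch approximates a gradient step. Part (b) permits larger steps as long as $\eta LT$ times the fraction of data already read stays below a constant. The next theorem shows that a restriction of this kind is necessary.

### 5.2 Unstable Case

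Let $C_0=13000$.

**Theorem 6.** Let $\eta\le1/L$, $T\ge2$ and $\tau=\min\{T,n,1/(\eta\mu)\}$. Suppose that a number $N\in[\tau/2,n/2]$ satisfies
$$\eta L\tau N\ge C_0\,n.\tag{2}$$
Then there are $L$-smooth, $\mu$-strongly convex functions $f_1,\dots,f_n$ in dimension at most $4n\kappa$, and a point $y_0\ne w^*$, such that for **every** permutation $\sigma$ the single-shuffle iterates satisfy
$$\frac{\Delta(y_s)}{\Delta(y_0)}\ge\frac16(1+2\alpha)^{-2s}\qquad(s\ge0),\tag{3}$$
$$\frac{\Delta(y_s)}{\Delta(y_0)}\ge4^{\,s-N/T}\,e^{-18\eta\mu N}(\kappa T)^{-14}\qquad(s\ge N/T+1).\tag{4}$$

Here $N$ is the number of steps during which the losses record the order. Inequality (3) limits the accuracy reached before the growth in (4) takes over. Choosing $N=32\kappa$ and $N=n/2$ gives the two parts of the following corollary.

**Corollary 7.**

**(Standard tuning)** Let $\eta=1/(32L)$, $T=\lceil32\kappa\rceil$ and $64\kappa\le n\le\kappa^2/500$. On some instance, every permutation gives
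$$\Delta(y_s)\ge c\,4^s\kappa^{-28}\Delta(y_0)\qquad(s\ge2),$$
where $c>0$ is universal.

**(General tuning)** Let $\eta\le1/L$, $\kappa\ge2C_0$ and $\eta L\min\{T,n\}\ge2C_0$. On some instance, $\Delta(y_s)\to\infty$ for every permutation.

**Remark.** Take $n\approx\kappa^{3/2}$ with $\kappa$ large. Under the standard tuning, the error exceeds its initial value after $O(\kappa\log\kappa)$ steps, a vanishing fraction of the first pass. On the same instance and with the same parameters, reshuffling gives $\mathbb E\Delta(y_s)\le(15/16)^s\Delta(y_0)$. Theorem 6 gives the same failure for any other constants in $\eta=\Theta(1/L)$, $\eta\le 1/L$, and $T=\Theta(\kappa)$.

**Remark.** The second part also holds for $T=n$ with the snapshot $y_{s+1}=w_{s,n}$ (Appendix D.4). This is the shuffle-once method of Malinovsky et al. (2023), so its step size restriction $\eta=O(1/(nL))$ is necessary.

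### 5.3 Optimal Tuning

Let $\mathcal C(n,\kappa,\varepsilon)$ be the least cost $S(n+T)$ over all $\eta\le1/L$, $T\ge2$ and $S$ for which single-shuffle SVRG guarantees $\mathbb E\Delta(y_S)\le\varepsilon\Delta(y_0)$. The guarantee must hold in every dimension, for every starting point and every instance satisfying Assumptions 1 and 2.

**Theorem 8.** For all parameters,
$$\mathcal C(n,\kappa,\varepsilon)=O\big(\min\{n\kappa\Lambda,\ n\Lambda+\kappa^2\Lambda^2\}\big).$$
There is a universal constant $C$ such that, if $\kappa\ge C$ and $\Lambda\ge C(1+n/\kappa^2)\log^2(n\kappa)$, then
$$\mathcal C(n,\kappa,\varepsilon)=\Theta\big(\min\{n\kappa\Lambda,\ \kappa^2\Lambda^2\}\big).$$

**Remark.** For fixed $n$ and $\kappa\ge C$, the complexity as $\varepsilon\to0$ is $\Theta(n\kappa\Lambda)$. In this limit, single-shuffle SVRG has no worst-case advantage over gradient descent.

## 6 Concluding Remarks

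Reshuffling preserves the guarantees of SVRG on general smooth convex losses, including acceleration. A single shuffle does not, and we have determined the resulting complexity at high accuracy.

*Challenges and Difficulties:*

**Dependence through the snapshot.** Within an epoch, nonexpansiveness keeps the effect of each index small. Between epochs, the full gradient can amplify that effect. Reshuffling makes the next order independent of the snapshot. With one shuffle, the snapshot can identify the components that the next steps will not use.

*Limitations:*

**Hard instances.** They depend on the constant step size and the epoch length, and have dimension of order $n\kappa$. They do not decide the question in fixed dimension or for linear predictors with nonquadratic losses.

**Snapshots and constants.** Our upper bounds for large step sizes use averaged snapshots. We have not optimized numerical constants.

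## Appendix A. Technical Tools

**Lemma A.1 (Standard facts; Nesterov, 2004; Bauschke and Combettes, 2011).**

(i) If $\phi$ is convex and $L$-smooth, then
$$\phi(x')\ge\phi(x)+\langle\nabla\phi(x),x'-x\rangle+\frac1{2L}\|\nabla\phi(x')-\nabla\phi(x)\|^2,$$
and $x\mapsto x-\eta\nabla\phi(x)$ is nonexpansive for $0\le\eta\le2/L$.

(ii) If $Q:\mathbb R^D\to\mathbb R$ is convex, its Moreau envelope $H(v)=\min_p\{Q(p)+\frac12\|v-p\|^2\}$ is convex and $1$-smooth. If $v-p\in\partial Q(p)$, then $\nabla H(v)=v-p$.

**Lemma A.2 (One direction for each subset).** Let $\kappa\ge1$ and $D=\lceil3n\kappa\rceil$. There are unit vectors $u_A\in\mathbb R^D$, indexed by $A\subseteq[n]$, and convex $1$-smooth functions $H_1,\dots,H_n$ with $H_i(0)=0$, such that for all $x\in\mathbb R$,
$$\nabla H_i(xu_A)=\begin{cases}xu_A/2,&i\in A,\\ xu_A/(\kappa+1),&i\notin A.\end{cases}$$

*Proof.* Draw the $u_A$ independently and uniformly from $\{\pm D^{-1/2}\}^D$. By Hoeffding's inequality, a given pair has $|\langle u_A,u_B\rangle|>\kappa^{-1/2}$ with probability at most $2e^{-3n/2}$. There are fewer than $4^n/2$ pairs, and $4<e^{3/2}$. Hence some choice has no such pair. Fix it, and let $H_i$ be the Moreau envelope of the convex function
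$$Q_i(p)=\tfrac12\max\Big\{\|p\|^2/\kappa,\ \max_{B\ni i}\langle u_B,p\rangle^2\Big\}.$$
Let $p$ be a multiple of $u_A$. If $i\in A$, the term $B=A$ attains the maximum, so $p\in\partial Q_i(p)$. If $i\notin A$, the first term attains it, so $p/\kappa\in\partial Q_i(p)$. Apply Lemma A.1(ii) with $v=2p$ and $v=(1+1/\kappa)p$, respectively. ∎

**Lemma A.3 (Prescribed gradients).** Let finitely many points $p_l$ have pairwise distances at least $2r$, and let $\|g_l\|\le r/24$. There is a function with $\frac12$-Lipschitz gradient whose gradient at each $p_l$ is $g_l$. The function and its gradient vanish outside the open balls of radius $r$ about the $p_l$.

*Proof.* Take
$$\sum_l\langle g_l,w-p_l\rangle\big(1-\|w-p_l\|^2/r^2\big)_+^2.$$
On the unit ball, $(1-\|x\|^2)^2$ has gradient norm at most $2$ and Hessian norm at most $8$. The $l$-th term therefore has Hessian norm at most $12\|g_l\|/r\le1/2$ inside its ball. The balls are disjoint, and each term and its gradient vanish on the boundary. ∎

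We also use the following bound. For $0<a\le1$, since $(1-a)^T\le1/(1+aT)$,
$$\frac1T\sum_{j=0}^{T-1}(1-a)^j\ge\frac1{1+aT}.\tag{5}$$

## Appendix B. Reshuffling

### B.1 Proof of Lemma 2

Let $m=|I|$. It suffices to treat $M\le m$. The general case follows by conditioning on the start of each pass and adding the resulting inequalities.

Write $\Phi=\frac1m\sum_{i\in I}\phi_i$ and $\psi_i=\phi_i+\langle g,\cdot\rangle$, and set
$$\xi_t=\nabla\phi_{i_t}(x_t),\qquad d_t=\xi_t+g,\qquad \nu_t=\mathbb E\|\xi_t\|^2,\qquad V=\sum_{t<M}\nu_t.$$

**The bias.** For $k\ge t$, the pair $(i_k,x_t)$ has the law of $(i_t,x_t)$. For $k<t$, it has the law of $(i_t,x_t^{(k)})$, because exchanging two positions preserves the uniform ordering. For $k<t$, the pair $(i_t,x_k)$ also has the law of $(i_k,x_k)$, so Lemma 1 gives
$$\mathbb E\|x_t-x_t^{(k)}\|^2\le4\eta^2\nu_k.$$
Now use $\Phi=\frac1m\sum_{k=0}^{m-1}\phi_{i_k}$. By smoothness and Cauchy–Schwarz,
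$$\mathbb E[\Phi(x_t)-\phi_{i_t}(x_t)]\le\frac1m\sum_{k<t}\big(2\eta\sqrt{\nu_t\nu_k}+2L\eta^2\nu_k\big)\le\frac{2\eta}m\sum_{k<t}(\nu_t+\nu_k).$$
By Jensen's inequality and smoothness,
$$\mathbb E\|\nabla\Phi(x_t)\|^2\le\frac{m-t}m\nu_t+\frac1m\sum_{k<t}(2\nu_t+8L^2\eta^2\nu_k)\le\nu_t+\frac1m\sum_{k<t}(\nu_t+\nu_k).$$
Since $\sum_{k<t<M}(\nu_t+\nu_k)=(M-1)V\le mV$, we obtain
$$\sum_{t<M}\mathbb E[G_I(x_t)-\psi_{i_t}(x_t)]\le2\eta V,\qquad \sum_{t<M}\mathbb E\|\xi_t-\nabla\Phi(x_t)\|^2\le6V.\tag{6}$$

**One step.** We have $\nabla G_I(x_t)=d_t-(\xi_t-\nabla\Phi(x_t))$. Smoothness, $\eta L\le1/2$ and $\langle a,b\rangle\le\|a\|^2+\|b\|^2/4$ give
$$G_I(x_{t+1})\le G_I(x_t)-\frac\eta2\|d_t\|^2+\eta\|\xi_t-\nabla\Phi(x_t)\|^2.\tag{7}$$
Lemma A.1(i) with $x'=0$, and convexity, give respectively
$$\langle d_t,x_t\rangle\ge\psi_{i_t}(x_t)+\frac{\|\xi_t\|^2}{2L},\qquad \langle d_t,x_t-u\rangle\ge\psi_{i_t}(x_t)-\psi_{i_t}(u).$$
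Combine these with weights $1-\beta\ge1/2$ and $\beta$, and expand $\|x_{t+1}-\beta u\|^2$. The result is
$$\psi_{i_t}(x_t)-\frac\eta2\|d_t\|^2\le\beta\psi_{i_t}(u)-\frac{\|\xi_t\|^2}{4L}+\frac{\|x_t-\beta u\|^2-\|x_{t+1}-\beta u\|^2}{2\eta}.\tag{8}$$

**Summation.** Take expectations in (7) and (8), sum over $t<M$, and use (6) and $\mathbb E\psi_{i_t}(u)=G_I(u)$. This gives the claimed inequality with the additional term $(8\eta-\frac1{4L})V$, which is nonpositive. ∎

### B.2 Proof of Theorem 3

Condition on $y_s=y$. Apply Lemma 2 with $I=[n]$, $x_0=0$, $M=T-1$, $u=w^*-y$ and $\beta=\bar\alpha/4$. Since $G$ is convex and $G(0)=0$,
$$\mathbb E\Delta(y_{s+1})-\Delta(y)\le\frac1T\sum_{t=1}^{T-1}\mathbb EG(x_t)\le\Big(-\frac\beta2+\frac{\beta^2}\alpha\Big)\Delta(y)\le-\frac{\bar\alpha}{16}\Delta(y).$$
Iterating proves the bound. For $\eta=1/(32L)$, the total cost is $O((n+T)(1+\kappa/T)\Lambda)$. ∎

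### B.3 Proof of Theorem 4

Condition on $(y_s,z_s)$ and apply Lemma 2 with $I=[n]$, $M=n$, $\beta=\beta_s$ and $u=w^*-y_s$. By construction,
$$x_0-\beta_su=\beta_s(z_s-w^*),\qquad x_n-\beta_su=\beta_s(z_{s+1}-w^*).$$
Convexity of $F$ then gives
$$\frac{\mathbb E\Delta(y_{s+1})}{\beta_s^2}+\frac{\mathbb E\|z_{s+1}-w^*\|^2}{2\eta n}\le\frac{1-\beta_s}{\beta_s^2}\,\mathbb E\Delta(y_s)+\frac{\mathbb E\|z_s-w^*\|^2}{2\eta n}.$$
For $s\ge1$ we have $(1-\beta_s)/\beta_s^2=(s+2)(s+4)/4\le\beta_{s-1}^{-2}$. Telescoping yields
$$\frac{(S+3)^2}4\,\mathbb E\Delta(y_S)\le2\Delta(y_0)+\frac{16L}n\|y_0-w^*\|^2.$$
Under Assumption 2, the relative error is at most $(8+128\kappa/n)/(S+3)^2$. This is at most $1/2$ for the stated restart length, so $O(\Lambda)$ restarts suffice. ∎

## Appendix C. Stable Case: Proof of Theorem 5

**(a)** Fix an epoch with snapshot $y$. Nonexpansiveness and $\nabla\phi_i(0)=0$ give $\|x_j\|\le\eta j\|g\|$. Hence, for $j\le T$,
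$$\|x_j+\eta jg\|\le\eta L\sum_{t<j}\|x_t\|\le\frac{\eta j\|g\|}4.$$
It follows that
$$G(x_j)\le\langle g,x_j\rangle+\frac L2\|x_j\|^2\le-\frac{\eta j}2\|g\|^2\le-\eta\mu j\,\Delta(y).$$
Average over $j<T$ and use $(T-1)/2\ge T/4$.

**(b)** Fix $s<S$ and condition on the first $sT$ indices, which determine $y=y_s$. The remaining indices form a uniform ordering of the unread set $I$, and $|I|\ge T$. Put $\rho=sT/n$ and $M=T-1$. The hypothesis gives $\rho\eta LT\le1/8$. Since $0\le\phi_i(x)\le L\|x\|^2/2$,
$$|G(x)-G_I(x)|\le\rho L\|x\|^2/2.\tag{9}$$
Define
$$P=-\min_x\Big\{G_I(x)+\frac{\|x\|^2}{4\eta M}\Big\}\ge0,\qquad X=\max_{t\le M}\mathbb E\|x_t\|^2.$$
Lemma 2 with $\beta=0$ shows that, for $1\le t\le M$,
$$\mathbb E\|x_t\|^2\le-2\eta\sum_{j=1}^t\mathbb EG_I(x_j)\le2\eta MP+X/2.$$
Thus $X\le4\eta MP$.

Next apply Lemma 2 with $\beta=1/2$ and with $u$ the minimizer defining $P$. It gives $\sum_{t=1}^M\mathbb EG_I(x_t)\le-MP/2$. By (9),
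$$\mathbb E\Delta(y_{s+1})-\Delta(y)\le\frac MT\Big(-\frac P2+2\rho\eta LMP\Big)\le-\frac P8.$$
To bound $P$ from below, take $x=\gamma(w^*-y)$ with $\gamma=\bar\alpha/4$. Convexity and (9) give
$$P\ge\gamma\Delta(y)-\gamma^2\|w^*-y\|^2\Big(\frac{\rho L}2+\frac1{4\eta M}\Big)\ge\Big(\gamma-\frac{2\gamma^2}\alpha\Big)\Delta(y)\ge\frac{\bar\alpha}8\Delta(y).$$
Each epoch therefore contracts the expected error by $1-\bar\alpha/64$. ∎

## Appendix D. Unstable Case: Proof of Theorem 6

Rescale the losses and the step size so that $\mu=1$ and $L=\kappa$. Condition (2) implies $\eta\kappa\tau\ge2C_0$. Since $\eta\kappa\le1$, $\eta\tau\le1$ and $\tau\le T$,
$$\tau\ge2C_0,\qquad\kappa\ge2C_0,\qquad\eta\ge\frac{2C_0}{\kappa T}.\tag{10}$$

Write $w=(c,z,v)\in\mathbb R^2\times\mathbb R^n\times\mathbb R^D$, with $D$ as in Lemma A.2. The total dimension is at most $4n\kappa$. The block $c$ serves as a clock, $z$ records indices, and $v$ diverges. We call $t=sT+j$, with $0\le j<T$, the *time* of the iterate $w_{s,j}$.

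### D.1 Construction

**Active times.** Let $k=\lfloor\tau/20\rfloor\ge\tau/21$, and let
$$\mathcal P=\{t\in\mathbb Z:\ 0\le t<N,\ \lfloor t/k\rfloor\text{ is odd},\ t\bmod T\notin\{0,T-1\}\}.$$
Put $t^*=\max\mathcal P$ and $\mathcal T=\mathcal P\setminus\{t^*\}$. As $k\le N/10$, (10) gives
$$|\mathcal T|\ge\frac{N-k}2-2\Big(\frac NT+1\Big)-1\ge\frac N3.\tag{11}$$

**The clock.** Let $q=1-2\eta$ and $\theta_l=\frac1T\sum_{j<T}q^{lj}$ for $l=1,2$. For $t=sT+j$, define
$$c^t=(\theta_1^sq^j,\ \theta_2^sq^{2j}),\qquad r=\frac{\eta^2q^{2N}}{16T}.$$
We claim that
$$\|c^t\|\ge2r,\qquad\|c^t-c^{t'}\|\ge2r\qquad\text{whenever }t\le N,\ t'\ne t.\tag{12}$$

Since $\theta_l\ge q^{lT}$, both coordinates of $c^t$ are at least $q^{2N}$. This proves the first bound.

For the second, note that $\theta_2-\theta_1^2$ is the variance of the list $1,q,\dots,q^{T-1}$. Its first two entries alone contribute at least $(1-q)^2/(2T)=2\eta^2/T$. As $\theta_1\le1$, this gives $\log(\theta_2/\theta_1^2)\ge\eta^2/T$.

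Suppose $\|c^t-c^{t'}\|<2r$, where $t'=s'T+j'$. Then the logarithms of corresponding coordinates differ by at most $\eta^2/(4T)$. The quantity $\log(c_2/c_1^2)$ thus changes by at most $3\eta^2/(4T)$. At time $t$ it equals $s\log(\theta_2/\theta_1^2)$, so $s=s'$. The first coordinate and $|\log q|\ge2\eta$ then force $j=j'$. This proves (12).

**Recording.** For $t\in\mathcal T$, consider a scalar sequence that is zero through time $t$ and equals $1$ at time $t+1$. Afterwards it is multiplied by $q$ at each step within an epoch, and begins each new epoch at the preceding epoch's average. Let $b_t$ be its value at time $t^*$.

Times $t$ and $t+1$ lie in the same epoch, so the average over that epoch is at least $1/T$. Each later complete epoch multiplies the value by $\theta_1\ge q^T$. Hence $b_t\ge q^N/T$. Set
$$\zeta=\frac{\eta rq^N}{24T},\qquad\delta=\frac\zeta{48}.$$
Then $\zeta/(\eta b_t)\le r/24$. By (12) and Lemma A.3 with radius $r$, there is a function $W$ on $\mathbb R^3$ with
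$$\nabla W(c^t,0)=\Big(0,0,-\frac\zeta{\eta b_t}\Big)\qquad(t\in\mathcal T).$$

**Excitation.** For $A\subseteq[n]$, let $p_A=(c^{t^*},\zeta\mathbf 1_A,0)$. These points have pairwise distances at least $\zeta$. Lemma A.3 with radius $\zeta/2\le r$ gives a function $K$ on the whole space with
$$\nabla K(p_A)=(0,0,-\delta u_A).$$

**The losses.** Define
$$f_i(c,z,v)=\|w\|^2+qc_2^2+\frac\kappa2H_i(v)+W(c,z_i)+K(w),\qquad y_0=((1,1),0,0).$$
These do not depend on $\sigma$. The last two terms together have a $1$-Lipschitz gradient. Thus $f_i$ is $1$-strongly convex, with smoothness constant at most $5+\kappa/2\le\kappa$.

By (12), $W$ and $K$ vanish near the origin and near $y_0$. Also $\nabla H_i(0)=0$. Therefore
$$w^*=0,\qquad\Delta(y_0)=2+q\le3,\qquad\frac{\Delta(w)}{\Delta(y_0)}\ge\frac{\|w\|^2}6.\tag{13}$$

### D.2 The trajectory

Fix any $\sigma$ and put $A=\sigma(\mathcal T)$. We check by induction that the clock at time $t$ is $c^t$.

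The quadratic terms are common to all components. In one step they multiply $c_1$ by $q$, $c_2$ by $1-\eta(2+2q)=q^2$, and $z$ by $q$. It remains to account for $W$ and $K$. By (12), there are three cases.

1. If $t\notin\mathcal P$, both have zero gradient. This covers every snapshot, so they never enter the snapshot terms of the update.
2. If $t\in\mathcal T$, only $W$ can act. The index $i=\sigma(t)$ is being used for the first time, so $z_i=0$. The step sets $z_i$ to $\zeta/b_t$, and $W$ affects no other coordinate.
3. If $t=t^*$, only $K$ can act. By the definition of $b_t$ we have $z=\zeta\mathbf 1_A$, and $v$ is still zero. The iterate is exactly $p_A$. The step sets $v=\eta\delta u_A$, and $K$ affects no other block.

In no case do $W$ and $K$ change the clock, which completes the induction. In particular, $\|y_s\|\ge\theta_1^s$. Together with (5) and (13), this proves (3).

### D.3 Amplification

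By Lemma A.2, the block $v$ stays on the line $\mathbb Ru_A$ after time $t^*$. Along this line, component $i$ has curvature
$$h_i=2+\frac\kappa4\quad(i\in A),\qquad h_i=2+\frac\kappa{2(\kappa+1)}\le3\quad(i\notin A).$$
We have $0<1-\eta h_i<1$. By (11), the mean curvature satisfies $\bar h\ge\kappa N/(12n)$.

Let $a_su_A$ be the $v$-block of $y_s$. The epoch containing $t^*$ has snapshot coefficient zero. Within it, the coefficient is nonnegative, and it equals $\eta\delta$ at time $t^*+1$. Thus
$$a_{s_0}\ge\eta\delta/T,\qquad s_0=\lfloor t^*/T\rfloor+1\le N/T+1.$$

In any epoch $s\ge s_0$, the coefficient $x_j$ of $w_{s,j}$ obeys
$$x_{j+1}=x_j-\eta\big(h_{i_{s,j}}(x_j-a_s)+\bar ha_s\big),\qquad x_0=a_s.$$
Hence $x_j=a_s(1-\bar h\pi_j)$, where
$$\pi_0=0,\qquad\pi_{j+1}=(1-\eta h_{i_{s,j}})\pi_j+\eta\ge0.$$
It follows that $a_{s+1}=(1-\bar h\bar\pi)a_s$, with $\bar\pi=\frac1T\sum_{j<T}\pi_j$.

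Call a time $t$ a *start* if $t\bmod n$ is a multiple of $2k$ and is at most $n-k$. The $k$ indices read from a start onward all lie outside $A$. These windows are disjoint, and consecutive starts differ by at most $3k$. So the number of starts among the inner positions $0,\dots,T-k-1$ is at least
$$\Big\lfloor\frac{T-k}{3k}\Big\rfloor\ge\frac T{4k}.$$
For a start at inner position $j$, the bound $3\eta k\le3/20$ gives
$$\pi_{j+l}\ge\eta l(1-3\eta)^k\ge\eta l/2\qquad(1\le l\le k).$$
Each such window contributes at least $\eta k^2/4$ to $\sum_{j<T}\pi_j$. Therefore $\bar\pi\ge\eta k/16\ge\eta\tau/336$, and (2) yields
$$\bar h\bar\pi\ge\frac{\eta\kappa\tau N}{4032\,n}\ge3.$$
We conclude that $|a_{s+1}|\ge2|a_s|$ for every $s\ge s_0$.

Finally, $q\ge e^{-3\eta}$ and (10) give
$$\frac{\eta\delta}T=\frac{\eta^4q^{3N}}{18432\,T^3}\ge5e^{-9\eta N}(\kappa T)^{-7}.$$
For $s\ge N/T+1$, we therefore have $a_s^2\ge\frac{25}4\,4^{s-N/T}e^{-18\eta N}(\kappa T)^{-14}$. By (13), this proves (4). ∎

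### D.4 Last-iterate snapshots

Let $T=n$, $N=n/2$ and $y_{s+1}=w_{s,n}$. Use the same construction with $c^t=(q^t,q^{2t})$ and $b_t=q^{t^*-t-1}$. The first coordinate alone gives the separation in (12), and the induction in D.2 is unchanged.

Since every $1-\eta h_i$ is positive, $a_1>0$. Later epochs satisfy $a_{s+1}=(1-\bar h\pi_n)a_s$. The last $k$ indices of a pass lie outside $A$, so $\pi_n\ge\eta k/2$ and $\bar h\pi_n\ge3$. The iterates again diverge for every permutation.

## Appendix E. Optimal Tuning: Proof of Theorem 8

### E.1 Upper bound

Theorem 5(a) with $T=2$ and $\eta=1/(4L)$ gives cost $O(n\kappa\Lambda)$. If $n<4200\kappa\Lambda$, this is also $O(\kappa^2\Lambda^2)$.

Otherwise take
$$\eta=\frac1{32L},\qquad T=\Big\lfloor\min\Big\{32\kappa,\frac n{2100\kappa\Lambda}\Big\}\Big\rfloor\ge2,\qquad S=\Big\lceil\frac{2048\kappa\Lambda}T\Big\rceil.$$
Then $ST\le2080\kappa\Lambda$ and $ST^2\le n$. Theorem 5(b) applies with $\bar\alpha=T/(32\kappa)$ and gives relative error at most $\varepsilon$. The cost is at most $2nS=O(n\Lambda+\kappa^2\Lambda^2)$.

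Under the additional hypothesis of the theorem, $n\Lambda\le\kappa^2\Lambda^2$.

### E.2 Lower bound

Take $C=1000C_0$ and normalize $\mu=1$. Suppose that $(\eta,T,S)$ guarantees relative error $\varepsilon$. We may assume $T\le n\kappa\Lambda$, since otherwise one epoch already costs enough. Put $b=\min\{T,n\}$.

**Small steps are slow.** On the instance $f_i(w)=w^2/2$, inequality (5) forces $2\eta TS\ge\Lambda$. Hence
$$S(n+T)\ge\frac{n\Lambda}{2\eta b}.\tag{14}$$

**Parameter bounds.** Let $R=\log(n\kappa^2\Lambda)\ge\log(\kappa T)$. We have
$$\Lambda\ge50R^2,\qquad\Lambda\ge200C_0(1+n/\kappa^2)R.\tag{15}$$
Indeed, $\Lambda/R$ and $\Lambda/R^2$ increase with $\Lambda$. At the smallest permitted $\Lambda$ we have $R\le5\log(n\kappa)$, which gives both inequalities.

Set
$$a=\log(e+2\alpha)\in[1,R],\qquad\ell=\frac\Lambda{200a},\qquad N=\min\{n/2,\ \ell/\eta\}.$$
By (15), $\ell\ge C_0(1+n/\kappa^2)$. In particular, $N\in[\tau/2,n/2]$.

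**Large steps fail.** Suppose that (2) holds, and take the instance of Theorem 6. Let $s_1=N/T+1+18\ell+14R$. For $s\ge s_1$, inequality (4) gives $\Delta(y_s)\ge\Delta(y_0)$. For $s<s_1$, inequality (3) and $\log(1+2\alpha)\le\min\{2\eta T,a\}$ give
$$\log\frac{\Delta(y_0)}{\Delta(y_s)}\le2+4\ell+2a(1+18\ell+14R)\le2+\frac\Lambda5+30R^2<\Lambda.$$
No snapshot reaches relative error $\varepsilon$, for any permutation. This contradicts the guarantee, so
$$\eta\kappa\tau N<C_0n.\tag{16}$$

**Conclusion.** If $\eta b>1$, then $\tau=1/\eta$ and (16) reads $\kappa N<C_0n$. But $1/\eta\ge\kappa$ gives
$$\kappa N\ge\min\{\kappa n/2,\ \kappa^2\ell\}\ge C_0n,$$
a contradiction. Hence $\eta b\le1$ and $\tau=b$.

If $T\le n$, then $\alpha\le1$, so $a\le2$ and $\ell/\eta\ge\kappa\Lambda/400$. If $T>n$, then $1/\eta\ge n$, so $N=n/2$. In both cases $N\ge\min\{n,\kappa\Lambda\}/400$. Combining (14) and (16),
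$$S(n+T)\ge\frac{\kappa\Lambda N}{2C_0}\ge\frac{\min\{n\kappa\Lambda,\ \kappa^2\Lambda^2\}}{800\,C_0}.\qquad∎$$
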